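# Improving a given facility location solution: the perturbation threshold is 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a solution of the metric facility location problem in which every customer uses a nearest open facility. We compute in polynomial time a solution whose cost is at most the optimum of the instance in which all costs not paid by $S$ are tripled. In particular, it costs at most $\mathrm{OPT}+2\eta$, where $\eta$ is the cost of the part of an optimal solution that $S$ lacks.

We show that both constants are tight. For every $\gamma<3$, it is NP-hard to distinguish an optimal solution from one that is not optimal under any perturbation of the costs by a factor of $\gamma$. Unless $\mathrm{NP}=\mathrm{RP}$, the coefficient of $\eta$ cannot be lowered.

## 1. Introduction

The approximability of the metric uncapacitated facility location problem (FLP) is now known exactly: Hajiaghayi, Mahdian and Mirrokni [13] attain the ratio $1.463\ldots$ of the lower bound of Guha and Khuller [11]. This guarantee does not help someone who already has a fairly good solution and wants a better one. That is the situation in every step of local search, and whenever an earlier plan or a prediction is used as a warm start.

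Manthey and Tijink [15] studied the simplest local search heuristic for the FLP under perturbations of the costs, and found a threshold at the factor 3. Their lower bound exploits the small neighborhood, so one might expect larger neighborhoods or linear programming to push the threshold towards $1.463$. We show that, for the task of improving a given solution, 3 is the threshold for all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

### 1.1. Facility location problem

*Instances* consist of nonempty finite sets $F$ of facilities and $D$ of customers, rational opening costs $f_i\ge0$, and rational service costs $c_{ij}\ge 0$. We require $c_{ij}\le c_{i'j}+c_{i'j'}+c_{ij'}$ for all $i,i'\in F$ and $j,j'\in D$.

*Solutions* are pairs $S=(X,\sigma)$ with $\emptyset\ne X\subseteq F$ and $\sigma\colon D\to X$. We call $S$ *proper* if every $\sigma(j)$ is a facility of $X$ nearest to $j$.

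*The goal* is to minimize $c(S)=\sum_{i\in X}f_i+\sum_{j\in D}c_{\sigma(j)j}$. The minimum is $\mathrm{OPT}$, and $S^\star$ denotes an optimal solution.

We identify a solution with the set of items it pays for: the facilities in $X$ and the pairs $(\sigma(j),j)$. Thus $c(T\setminus S)$ is the cost of the items that $T$ uses and $S$ does not. Its opening and service parts are $c_F(T\setminus S)$ and $c_D(T\setminus S)$. We write $f(Y)=\sum_{i\in Y}f_i$ and $d(j,Y)=\min_{i\in Y}c_{ij}$, with $d(j,\emptyset)=\infty$.

An *improvement procedure* is any polynomial-time algorithm that, given an instance and a proper solution, either returns a cheaper solution or declares the given one a *local minimum*. The *simple heuristic* is the procedure that tries to add, drop or swap one facility.

### 1.2. Perturbation resilience

Perturbation resilience goes back to Bilu and Linial [5] and Awasthi et al. [4]. We use the perturbations of [15], which need not preserve the triangle inequality.

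**Definition 1.** For $\gamma\ge 1$, a *$\gamma$-perturbation* multiplies each opening cost and each service cost by its own factor in $[1,\gamma]$. An instance is *$\gamma$-perturbation resilient* if one solution is the unique optimum of all its $\gamma$-perturbations.

Manthey and Tijink proved that the simple heuristic has no non-global local minima on 3-perturbation resilient instances, and that this fails for every smaller factor. They note that the assumption is strong. The following notion of Makarychev and Makarychev [14] is meaningful on every instance.

**Definition 2.** A solution is *$\gamma$-certified* if it is optimal for some $\gamma$-perturbation.

A $\gamma$-certified solution is a $\gamma$-approximation, and it is optimal if the instance is $\gamma$-perturbation resilient. The perturbation most favorable to $S$ multiplies exactly the items outside $S$ by $\gamma$. Hence $S$ is $\gamma$-certified if and only if
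$$c(S\setminus T)\le\gamma\, c(T\setminus S)\quad\text{for all solutions }T. \tag{1}$$

For $k$-median, the local minima of multi-swap search are $(3+\varepsilon)$-certified [7,14], while other methods solve resilient clustering instances already at the factor 2 [1]. Lower bounds against all efficiently searchable neighborhoods are classical for exact optimality, that is, for $\gamma=1$ [16].

Antoniadis et al. [2] treat $S$ as a prediction. For selection problems with a $\rho$-approximation, they obtain the cost $\mathrm{OPT}+c(S\setminus S^\star)+(\rho-1)c(S^\star\setminus S)$. This bound pays for every wrongly predicted item. Their method sets the predicted costs to zero, which would destroy the metric in the FLP.

### 1.3. Our contribution

Given a proper solution $S$, we compute a solution of cost at most
$$\min_T\ \big[c(T\cap S)+3c(T\setminus S)\big]\ \le\ \mathrm{OPT}+2c(S^\star\setminus S)$$
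(Theorem 6). Nothing is lost on the correct part of $S$ and nothing is charged for its wrong part, although the algorithm does not know which is which. We know of no earlier bound of the form $\mathrm{OPT}+O(c(S^\star\setminus S))$ for the FLP.

Below 3, it is NP-hard to find any improvement at all (Theorem 10). Corollaries 11 and 12 draw three consequences.

- Unless $\mathrm P=\mathrm{NP}$, every improvement procedure has, for each $\gamma<3$, local minima that are not $\gamma$-certified. Those of the simple heuristic are 3-certified, so in this sense it is optimal.
- Unless $\mathrm{NP}=\mathrm{RP}$, the coefficient 2 above is optimal.
- The hardness extends to $k$-median and $k$-means in general metrics with given candidate centers.

These lower bounds concern improving a given solution. They do not say that perturbation resilient instances with $\gamma<3$ are hard to solve from scratch.

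## 2. The whole improvement can be found for $\gamma\ge3$

We first record what the simple heuristic achieves.

**Theorem 3** (Arya et al. [3]). *Every local minimum of the simple heuristic costs at most $3\,\mathrm{OPT}$.*

The next proposition is the argument of [15, Lemma 4], applied without a resilience assumption.

**Proposition 4.** *Every local minimum of the simple heuristic is 3-certified.*

**Proof.** Let $S=(X,\sigma)$ be a local minimum and $T=(X',\sigma')$ any solution. Make the facilities of $X\cap X'$ free, and delete the customers with $\sigma(j)=\sigma'(j)$. Then $S$ costs $c(S\setminus T)$ and $T$ costs $c(T\setminus S)$.

A move that closes no facility of $X\cap X'$ could not hurt a deleted customer, so it is still not improving. A move that closes such a facility is no better than the same move without the closing. Thus $S$ remains a local minimum, and Theorem 3 gives (1). □

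So if $c(S\setminus T)-3c(T\setminus S)$ is positive for some $T$, then some move gains a positive amount. Our aim is to gain this entire difference.

We use a variant of the iterative randomized rounding of Byrka et al. [6], from whom we also take the idea of following a potential for each customer. The new point is condition (2), which allows one chosen connection of each customer to be rounded without loss. We write $r^+=\max\{r,0\}$.

**Lemma 5.** *Let $y\in[0,1]^F$. For each customer $j$, let a weight $\lambda_j\ge0$, a cap $P_j\ge0$, numbers $0\le x_{ij}\le y_i$ with $\sum_i x_{ij}\le1$, and surcharges $s_{ij}\ge0$ be given, all rational. Suppose that for all $j\in D$ and $A\subseteq F$,*
$$\sum_{k,l\in A,\ k\ne l}x_{kj}x_{lj}\,(c_{kj}+c_{lj}-s_{kj})^+\ \le\ \sum_{k\in A}x_{kj}s_{kj}. \tag{2}$$
*Then we can compute in polynomial time a possibly empty set $Y\subseteq F$ with*
$$f(Y)+\sum_j\lambda_j\min\{P_j,d(j,Y)\}\le\sum_if_iy_i+\sum_j\lambda_j\Big[\sum_ix_{ij}(c_{ij}+s_{ij})+\Big(1-\sum_ix_{ij}\Big)P_j\Big].$$

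**Proof.** Put $\delta(k,k)=0$, and $\delta(k,l)=\min_j(c_{kj}+c_{lj})$ for facilities $k\ne l$. For every customer $j$,
$$\delta(k,l)\le c_{kj}+c_{lj}\qquad\text{and}\qquad c_{lj}\le c_{kj}+\delta(k,l). \tag{3}$$

We maintain a set $Y$ of open facilities and a set $Z$ of undecided ones, starting with $Y=\emptyset$ and $Z=F$. Let $v_{ij}=c_{ij}+s_{ij}$ and $b_j=\min\{P_j,d(j,Y)\}$. Define
$$U_j=\min_{A\subseteq Z}\Big[\sum_{i\in A}x_{ij}v_{ij}+\Big(1-\sum_{i\in A}x_{ij}\Big)b_j\Big],\qquad \Phi=f(Y)+\sum_{i\in Z}f_iy_i+\sum_j\lambda_jU_j .$$
The minimum is attained by $A=\{i\in Z: v_{ij}<b_j\}$, so $\Phi$ is easy to evaluate. Initially $\Phi$ is at most the right-hand side of the claim, and for $Z=\emptyset$ it equals the left-hand side. It therefore suffices to find, whenever $Z\neq\emptyset$, a step that shrinks $Z$ and does not increase $\Phi$.

*The steps.* Introduce a dummy $\bot$ with $y_\bot=1$ and $\delta(k,\bot)=\infty$. Opening it has no effect. For $k\in Z$, go through $Z\cup\{\bot\}$ in order of $\delta(k,\cdot)$, starting with $k$. Greedily take amounts $w_{kl}\le y_l$ until $\sum_lw_{kl}=1$. In particular, $w_{kk}=y_k$.

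A *step* is a pair $(l,\tau)$ with $l\in Z\cup\{\bot\}$ and $\tau>0$ for which $R=\{k\in Z:w_{kl}\ge\tau\}$ is nonempty. It opens $l$ and deletes $R$ from $Z$. Note that $l\in R$ unless $l=\bot$. Steps have only $O(|F|^2)$ different outcomes, so we can try them all.

Measure sets of steps by Lebesgue measure in $\tau$, summed over $l$. We show that the integral of the change of $\Phi$ is at most 0. The steps that delete $k$ have measure 1, and those that open $k$ have measure $y_k$. Hence the first two terms of $\Phi$ together contribute 0.

*The change of $U_j$.* Fix $j$ and omit this index. Let
$$A=\{k\in Z:v_k<b\},\qquad m=\sum_{k\in A}x_k,\qquad V=\sum_{k\in A}x_kv_k,$$
so that $U=V+(1-m)b$. Primes denote values after the step.

The steps with $l\in A$ and $\tau\le x_l$ have measure $m$ and satisfy $U'\le b'\le c_l$. They contribute at most
$$\sum_{l\in A}x_lc_l-mV-m(1-m)b. \tag{4}$$

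For any other step, use the set $A\setminus R$ in the definition of $U'$. Since $b'\le b$, (3) gives
$$U'-U\le\sum_{k\in A\cap R}x_k(b'-v_k)\le\sum_{k\in A\cap R}x_k\,h_k(\delta(k,l)),$$
where $h_k(r)=(\min\{b,c_k+r\}-v_k)^+$. The last sum is nonnegative, so we may integrate it over all steps. This yields $\sum_{k\in A}x_k\sum_lw_{kl}h_k(\delta(k,l))$.

The function $h_k$ is nondecreasing. Therefore the greedy vector $(w_{kl})_l$ minimizes the inner sum among all nonnegative vectors of total mass 1 that are bounded by $y$. Compare it with the vector that puts $x_l$ on each $l\in A$ and $1-m$ on $\bot$. By $h_k(0)=0$ and (3), the other steps contribute at most
$$\sum_{k,l\in A,\ k\ne l}x_kx_l(c_k+c_l-s_k)^++(1-m)(mb-V). \tag{5}$$
The sum of (4) and (5) is the left-hand side of (2) minus its right-hand side, so it is at most 0. □

**Theorem 6.** *There is a deterministic polynomial-time algorithm that, given an instance of the FLP and a proper solution $S$, computes a solution $S'$ such that*
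$$c(S')\le c(T\cap S)+2c_F(T\setminus S)+3c_D(T\setminus S)\quad\text{for all solutions }T.$$
*In particular, $c(S')\le\min\{c(S),\ \mathrm{OPT}+2c(S^\star\setminus S)\}$ for every optimal solution $S^\star$.*

**Proof.** Let $S=(X,\sigma)$. Double the opening costs outside $X$, and triple all $c_{ij}$ with $i\ne\sigma(j)$. For these perturbed costs, solve the linear relaxation with the constraints $\sum_ix_{ij}=1$ and $0\le x_{ij}\le y_i\le1$. Let $(x,y)$ be an optimum and $\mathrm{LP}$ its value. It suffices to find $S'$ with $c(S')\le\mathrm{LP}$.

In terms of the original costs, put $e_j=c_{\sigma(j)j}$, $p_j=x_{\sigma(j)j}$, and
$$z_j=\sum_{i\notin X}x_{ij},\qquad N_j=\sum_{i\notin X}x_{ij}c_{ij},\qquad O_j=\sum_{i\in X\setminus\{\sigma(j)\}}x_{ij}c_{ij}.$$
Then
$$\mathrm{LP}=\sum_if_iy_i+\sum_{i\notin X}f_iy_i+\sum_j(p_je_j+3N_j+3O_j).$$
Let $P=\mathrm{LP}+1$. We apply Lemma 5 twice, both times with the original costs.

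*First rounding.* Take $\lambda_j=1-z_j$ and $P_j=P$. Let $s_{\sigma(j)j}=0$, and $s_{ij}=c_{ij}+e_j$ for $i\ne\sigma(j)$.

To check (2), denote its right-hand side by $W$. The terms on the left with $k=\sigma(j)$ sum to at most $p_jW$. For $k\ne\sigma(j)$, the positive part equals $(c_{lj}-e_j)^+\le s_{lj}$, so these terms sum to at most $(1-p_j)W$.

We obtain a set $Y_1$ such that, with $b_j=\min\{P,d(j,Y_1)\}$,
$$f(Y_1)+\sum_j(1-z_j)b_j\le\sum_if_iy_i+\sum_j(1-z_j)(e_j+2N_j+2O_j). \tag{6}$$

*Second rounding.* Set $x_{ij}$ and $y_i$ to zero for $i\in X$. Take $\lambda_j=1$, $P_j=b_j$ and $s_{ij}=2z_jc_{ij}$. Condition (2) holds because its left-hand side is at most $2z_j\sum_{k\in A}x_{kj}c_{kj}$. We obtain a set $Y_2$ with
$$f(Y_2)+\sum_j\min\{P,d(j,Y_1\cup Y_2)\}\le\sum_{i\notin X}f_iy_i+\sum_j\big[(1+2z_j)N_j+(1-z_j)b_j\big]. \tag{7}$$

Since $S$ is proper, we have $(1-z_j)e_j\le p_je_j+O_j$. Hence
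$$(1+2z_j)N_j+(1-z_j)(e_j+2N_j+2O_j)\le p_je_j+3N_j+3O_j .$$
Let $Y=Y_1\cup Y_2$. Adding (6) and (7) gives $f(Y)+\sum_j\min\{P,d(j,Y)\}\le\mathrm{LP}$. As $P>\mathrm{LP}$, none of these minima equals $P$. Thus $Y$ is nonempty, and with nearest assignments it costs at most $\mathrm{LP}$. □

The simple heuristic does not have this guarantee. In the example of [15, Theorem 6], start from the optimal solution with the expensive facility opened in addition. Then $c(S^\star\setminus S)=0$. Yet dropping the cheap facilities one by one leads to a local minimum of cost almost $3\,\mathrm{OPT}$.

## 3. Finding any improvement is hard for $\gamma<3$

In our construction, the given solution serves each of many groups of customers by a facility of its own. Closing that facility pays off only if new facilities cover an $\varepsilon$ fraction of the group. The groups come in many scales. A satisfying assignment yields new facilities that are useful on all scales at once, and we show that nothing else does.

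Service costs 1 and 3 are as in [11]. Many scales are used in the lower bounds for unique coverage [8,12], and asking about few of many coordinates follows Feige and Kilian [9]. Friggstad et al. [10] used proof systems of the following kind to construct hard stable instances. We state the result in the language of constraints.

**Theorem 7** (Paradise [17], smooth and strong canonical PCPs). *There are constants $q_0$ and $\kappa>0$ and a polynomial-time algorithm that turns a Boolean formula $\varphi$ into a list of Boolean constraints with these properties.*

- *Each constraint involves between 1 and $q_0$ variables, and all variables occur in equally many constraints.*
- *The list has as many satisfying assignments as $\varphi$.*
- *Every assignment $z$ violates at least a $\kappa\operatorname{dist}(z)$ fraction of the constraints. Here $\operatorname{dist}(z)$ is the relative Hamming distance to the nearest satisfying assignment, or 1 if there is none.*

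Repeat each constraint as many times as it has variables. Give every copy $q=q_0!$ *slots*, divided evenly among its variables. We now have $m$ constraints and $n$ variables, and every variable occupies $\Delta=qm/n$ slots. The fraction $\operatorname{viol}(z)$ of violated constraints is at least $\kappa\operatorname{dist}(z)/q_0$.

When there is at most one satisfying assignment $z^\star$, we call an assignment to the variables of a constraint *correct* if $z^\star$ exists and agrees with it. With the constant $K=qq_0/\kappa$, every $z$ satisfies
$$\Pr_C[\,z|_C\text{ is incorrect}\,]\le q\operatorname{dist}(z)\le K\operatorname{viol}(z). \tag{8}$$

Let $K_0=\lceil q(K+1)\rceil$. Let $L$ be a constant power of two, to be chosen later, and put $t=17K_0L^2$ and $M=m^t$. We use the following objects.

- A *tuple* is a sequence $v=(C_1,\dots,C_t)$ of constraints. A *label* is a pair $(v,a)$, where each $a_i$ is an assignment to the variables of $C_i$ that satisfies $C_i$.
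- A *question* $u$ of length $\ell$ consists of a set $J\subseteq\{1,\dots,t\}$ of size $\ell$ and a variable $\xi_i$ for each $i\in J$. A *pattern* is a pair $(u,\alpha)$ with $\alpha\in\{0,1\}^J$.
- The label $(v,a)$ *matches* $(u,\alpha)$ if, for all $i\in J$, the variable $\xi_i$ occurs in $C_i$ and $a_i(\xi_i)=\alpha_i$.
- The distribution $\mu_u$ on tuples has independent coordinates. For $i\notin J$, the constraint $C_i$ is uniform. For $i\in J$, it is the owner of a uniformly random slot of $\xi_i$.

For a set $B$ of labels, let $s(B)=|B|/M$, and define the *coverage*
$$p_B(u,\alpha)=\mu_u\{v:\text{some }(v,a)\in B\text{ matches }(u,\alpha)\}.$$
For a function $g$ on patterns, let $\langle g\rangle_\ell=\mathbb E_u\sum_\alpha g(u,\alpha)$, where $u$ is a uniformly random question of length $\ell$.

If $u$ is random and $v\sim\mu_u$, then $v$ is uniform and independent of $J$. A label matches at most one pattern of each question. Hence
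$$\langle p_B\rangle_\ell\le s(B). \tag{9}$$
The next lemma shows that, for incorrect labels, squared coverages obey a similar bound even when summed over all lengths.

**Lemma 8.** *Suppose that there is at most one satisfying assignment. Let $1/L\le d\le1$, and let every label in $B$ have at least $dt$ incorrect coordinates. Then*
$$\sum_{\ell=1}^L\langle p_B^2\rangle_\ell\le 12K_0\,s(B)/d .$$

**Proof.** Fix a pattern $(u,\alpha)$ of length $\ell\in\{0,\dots,L\}$. Let $W$ be the set of tuples that have a matching label in $B$, and let $p=\mu_u(W)$. For each $v\in W$, select one such label $(v,a^v)$.

For $i\notin J$, let $\nu_i$ be the variance of $\mu_u(W\mid C_i)$. The coordinates are independent, so the functions $\mu_u(W\mid C_i)-p$ are projections of $\mathbf 1_W-p$ onto orthogonal subspaces. Hence $\sum_{i\notin J}\nu_i\le p$.

*Step 1: one more coordinate.* Fix $i\notin J$. For a variable $\xi$, let $u'$ extend $u$ by asking for $\xi$ in coordinate $i$. For $\beta\in\{0,1\}$, put
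$$r_\beta(\xi)=\mu_{u'}\{v\in W: a^v_i(\xi)=\beta\},\qquad r=r_0+r_1.$$
The number $r(\xi)$ is the average of $\mu_u(W\mid C_i)$ over the slots of $\xi$. So for uniform $\xi$, it has mean $p$ and variance at most $\nu_i$.

Let $z(\xi)$ be a bit that maximizes $r_\beta(\xi)$, and let $\rho=\mathbb E_\xi\min\{r_0,r_1\}$. Then
$$\mathbb E_\xi[r_0^2+r_1^2]\le\mathbb E_\xi\big[r\max\{r_0,r_1\}\big]\le p(p-\rho)+\mathbb E_\xi\big[\,|r-p|\,r\big]\le p^2-p\rho+p\sqrt{\nu_i}+\nu_i. \tag{10}$$

We now bound $\rho$ from below. Draw $v\sim\mu_u$ and a random slot of $C_i$. Then $\rho$ is the probability that $v\in W$ and that $a_i^v$ differs from $z$ in this slot. Therefore the event $E=\{v\in W,\ a^v_i\ne z|_{C_i}\}$ has probability at most $q\rho$. Moreover, every set $\mathcal C$ of constraints satisfies
$$\big|\mu_u\{v\in W,\ C_i\in\mathcal C\}-p\,|\mathcal C|/m\big|\le\sqrt{\nu_i}. \tag{11}$$

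If $v\in W$ and $z$ violates $C_i$, then $E$ occurs. By (11), this gives $p\operatorname{viol}(z)\le q\rho+\sqrt{\nu_i}$.

Let $\omega_i$ be the probability that $v\in W$ and $a^v_i$ is incorrect. In that event, $E$ occurs or $z|_{C_i}$ is incorrect. By (8) and (11),
$$\omega_i\le q\rho+Kp\operatorname{viol}(z)+\sqrt{\nu_i}\le K_0(\rho+\sqrt{\nu_i}).$$
Inserting this into (10) yields
$$\mathbb E_\xi[r_0^2+r_1^2]\le p^2-p\,\omega_i/K_0+2p\sqrt{\nu_i}+\nu_i .$$

*Step 2: averaging over $i$.* Put $\theta=d/(4K_0)$. Every selected label has at least $dt-L\ge dt/2$ incorrect coordinates outside $J$. So the average of $\omega_i$ is at least $pd/2$. Using $2p\sqrt{\nu_i}+\nu_i\le\theta p^2+2\nu_i/\theta$, we obtain
$$\mathbb E_{i,\xi}[r_0^2+r_1^2]\le(1-\theta)p^2+\frac{2p}{\theta(t-L)}. \tag{12}$$

*Step 3: summing over the lengths.* Let $P_\ell=\langle p_B\rangle_\ell$ and $Q_\ell=\langle p_B^2\rangle_\ell$. Consider the pattern on $u'$ that extends $\alpha$ by $\beta$. Its coverage $p'$ satisfies $r_\beta\le p'\le1$, and hence $p'^2\le r_\beta^2+2(p'-r_\beta)$.

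A random extension of a uniform question is uniform. Summing over $\alpha$ and $\beta$ and using (12) therefore gives
$$Q_{\ell+1}\le(1-\theta)Q_\ell+2(P_{\ell+1}-P_\ell)+\frac{2P_\ell}{\theta(t-L)} .$$
Add these inequalities for $\ell=0,\dots,L$. We have $Q_0\le P_0$, $P_\ell\le s(B)$, and $\theta(t-L)\ge4L\ge2(L+1)$. It follows that $\theta\sum_{\ell=0}^LQ_\ell\le3s(B)$. □

Call a pattern *true* if $z^\star$ exists and $\alpha_i=z^\star(\xi_i)$ for all $i\in J$, and *false* otherwise. We give length $\ell$ the weight $1/\ell$. The total weight is unbounded in $L$, but even almost correct labels gain only a bounded amount on false patterns.

**Lemma 9.** *Suppose that there is at most one satisfying assignment. Let $B$ be any set of labels and $0<\varepsilon<1$. If $\chi$ is the indicator of the false patterns with $p_B\ge\varepsilon$, then*
$$\sum_{\ell=1}^L\frac{\langle\chi\rangle_\ell}{\ell}\le\frac{100K_0}{\varepsilon^2}\,s(B).$$

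**Proof.** Let $e(v,a)$ be the fraction of incorrect coordinates of a label. For $d\in\{1,\frac12,\frac14,\dots,\frac1L\}$, let $B_d$ consist of the labels of $B$ with $d\le e(v,a)<2d$. Let $B^\ell$ consist of the labels of $B$ that lie in no $B_d$ with $d\ge1/\ell$. These have $e(v,a)<2/\ell$.

If a pattern of length $\ell$ has $p_B\ge\varepsilon$, then $p_{B^\ell}\ge\varepsilon/2$ or $\sum_{d\ge1/\ell}p_{B_d}\ge\varepsilon/2$. Since $\sum_{d\ge1/\ell}1/(d\ell)\le2$, the Cauchy–Schwarz inequality gives
$$\chi\le\frac2\varepsilon\,p_{B^\ell}\mathbf 1_{\mathrm{false}}+\frac8{\varepsilon^2}\sum_d d\ell\,p_{B_d}^2 .$$

A label matches a false pattern only if $J$ contains one of its incorrect coordinates. This has probability at most $\ell\,e(v,a)$. So the first term contributes at most
$$\frac{2}{\varepsilon M}\sum_{(v,a)\in B}\ \sum_{\ell\le L:\ \ell\, e(v,a)<2}e(v,a)\le\frac{4s(B)}\varepsilon$$
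to the weighted sum. By Lemma 8, the second term contributes at most $96K_0\varepsilon^{-2}\sum_ds(B_d)\le96K_0\varepsilon^{-2}s(B)$. □

**Theorem 10.** *Let $1\le\gamma<3$. From a Boolean formula $\varphi$, we can compute in polynomial time an instance of the FLP and a proper solution $S$ with the following properties. All opening costs are equal, and all service costs are 1 or 3.*

(a) *If $\varphi$ is unsatisfiable, then $S$ is the unique optimal solution.*

(b) *If $\varphi$ is satisfiable, then $S$ is not $\gamma$-certified.*

(c) *If $\varphi$ has exactly one satisfying assignment, then $c(S)>\mathrm{OPT}+(\gamma-1)\,c(S^\star\setminus S)$ for every optimal solution $S^\star$.*

**Proof.** Fix a rational $\varepsilon\in(0,1/3]$ that is small enough in terms of $\gamma$. Choose $L$ such that $H=\sum_{\ell=1}^L1/\ell\ge200K_0/\varepsilon^4$. Let $G$ be a multiple of $L!\,t!\,n^L$ with
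$$\frac{\varepsilon^3M}{200K_0}\le G\le\frac{\varepsilon^3M}{100K_0}.$$
Since $n\le qm$ and $t>L$, such a $G$ exists once $m$ exceeds a constant. We can arrange this by repeating all constraints. Put $\Gamma=GH$ and $N=\Delta^LM$. Note that $M\le\varepsilon\Gamma$.

*The instance.* For each pattern $(u,\alpha)$ of length $\ell\in\{1,\dots,L\}$, create $G/\big(\ell\binom t\ell n^\ell\big)$ *groups*. A group consists of one facility and $N$ customers, of which $N\mu_u(v)$ have *type* $v$. All these numbers are integers. In addition, every label is a facility.

A customer has service cost 1 to the facility of its group. A customer of type $v$ also has service cost 1 to each label $(v,a)$ that matches the pattern of its group. All other service costs are 3, so the instance is metric. Every facility costs $f=2(1-\varepsilon)N$. The size is polynomial because $t$ is constant.

The solution $S$ opens exactly the group facilities and serves every customer within its group.

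Groups inherit coverage and truth from their patterns. Suppose that there is at most one satisfying assignment. By Lemma 9 and the choice of $G$, for every set $B$ of labels,
$$\text{at most }\varepsilon|B|\text{ false groups have coverage at least }\varepsilon. \tag{13}$$

Consider a proper solution that closes the facilities of a set $R$ of groups and opens a set $B$ of labels. Let $h$ be the number of its customers that pay 3. Compared with $S$, it saves
$$f|R|-f|B|-2h=\sum_{g\in R}2N\big(p_B(g)-\varepsilon\big)-f|B|. \tag{14}$$
Each term of the sum is at most $f$, and it is negative if $p_B(g)<\varepsilon$.

*Part (a).* All groups are false. If $B\ne\emptyset$, then by (13) the saving is at most $(\varepsilon-1)f|B|<0$. If $B=\emptyset$ and $R\ne\emptyset$, it is also negative. If both sets are empty, the optimal assignment is unique.

*Part (b).* Fix a satisfying assignment. Its restrictions form $M$ labels. These cover completely the $\sum_\ell G/\ell=\Gamma$ groups whose patterns agree with the assignment. Let $T$ open these labels, close these groups' facilities, and reassign only their customers. For small $\varepsilon$,
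$$\frac{c(S\setminus T)}{c(T\setminus S)}=\frac{\Gamma(f+N)}{Mf+\Gamma N}\ge\frac{3-2\varepsilon}{1+2\varepsilon}>\gamma .$$
Thus (1) fails.

*Part (c).* Let $R$, $B$ and $h$ describe $S^\star$. It saves at least as much as $T$, so
$$c(S)-\mathrm{OPT}\ge f(\Gamma-M)\ge2(1-\varepsilon)^2\,\Gamma N. \tag{15}$$
By optimality, every group in $R$ has coverage at least $\varepsilon$. There are $\Gamma$ true groups, so (13) gives $|R|\le\Gamma+\varepsilon|B|$. Together with (14) and (15), this implies
$$(1-\varepsilon)f|B|+2h\le fM .$$
Hence $s(B)\le1/(1-\varepsilon)$ and $f|B|+3h\le\frac32fM\le3\varepsilon\Gamma N$.

The items of $S^\star\setminus S$ are the labels in $B$, the $h$ connections of cost 3, and connections of cost 1 to labels. By (9), there are at most $N\sum_gp_B(g)\le\Gamma Ns(B)$ connections of the last kind. Therefore
$$c(S^\star\setminus S)\le\Big(\frac1{1-\varepsilon}+3\varepsilon\Big)\Gamma N .$$
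Comparing this with (15) proves (c) for small $\varepsilon$. □

**Corollary 11.** *Let $1\le\gamma<3$ and $0\le a<1$.*

(i) *Unless $\mathrm P=\mathrm{NP}$, every improvement procedure for the FLP has a local minimum that is not $\gamma$-certified.*

(ii) *Given a proper solution $S$, a solution of cost at most*
$$\mathrm{OPT}+a\,c(S\setminus S^\star)+b\,c(S^\star\setminus S)$$
*can be computed in polynomial time if $b\ge2-3a$. For any constant $b<2-3a$, this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even if the bound need only hold for one optimal solution $S^\star$.*

**Proof.** (i) Otherwise the procedure would improve the solution of Theorem 10 exactly when $\varphi$ is satisfiable.

(ii) Let $g=c(S)-\mathrm{OPT}$ and $\eta=c(S^\star\setminus S)$. The stated bound equals $\mathrm{OPT}+ag+(a+b)\eta$. If $a+b\ge2(1-a)$, it is at least $\mathrm{OPT}+\min\{g,2\eta\}$, and Theorem 6 applies.

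Otherwise, choose $\gamma'\in[1,3)$ with $a+b\le(\gamma'-1)(1-a)$, and apply Theorem 10 with $\gamma'$. In case (c), the bound is less than $c(S)$. In case (a), no solution is cheaper than $S$. So we could distinguish uniquely satisfiable formulas from unsatisfiable ones, which implies $\mathrm{NP}=\mathrm{RP}$ [18]. □

Finally, we consider $k$-median and $k$-means in a finite metric with given candidate centers. Here exactly $k$ facilities are opened at no cost. The service costs are the distances and the squared distances, respectively, and perturbations act on these costs.

**Corollary 12.** *Let $\Lambda=3$ for $k$-median and $\Lambda=9$ for $k$-means. For every $1\le\gamma<\Lambda$, it is NP-hard to distinguish an optimal solution from one that is not $\gamma$-certified.*

**Proof.** In the construction above, replace the service cost 3 by $\Lambda$, and set $f=(\Lambda-1)(1-\varepsilon)N$. This only rescales the saving (14). Multiply $N$ by a constant so that $f/\Lambda$ is an integer.

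Add $\Gamma-M$ *islands*. An island is a facility with $f/\Lambda$ customers at distance 0. All other distances between an island's facility and a customer, or an island's customer and a facility, are 3. Let $k$ be the number of groups, and let $S$ open the group facilities.

With opening costs $f$, opening an island neither gains nor loses anything. So if $\varphi$ is unsatisfiable, $S$ is optimal for these opening costs. It then has the least service cost among all solutions with $k$ facilities.

If $\varphi$ is satisfiable, extend the solution $T$ of part (b) by opening all islands. It has exactly $k$ facilities. Counting service costs only,
$$\frac{c(S\setminus T)}{c(T\setminus S)}=\frac{\Gamma N+(\Gamma-M)f}{\Gamma N}\ge1+(\Lambda-1)(1-\varepsilon)^2,$$
which exceeds $\gamma$ for small $\varepsilon$. □
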